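\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm d}
\def\ii{\mathrm i}
\def\E{\mathrm E}
\def\P{\Pr}
\def\1{{\bf 1}}
\def\x{\mathbf x}
\def\eps{\varepsilon}
\def\Risk{\mathcal R}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\sign{\operatorname{sign}}
\def\cov{\operatorname{cov}}
\def\cum{\operatorname{cum}}
\def\tr{\operatorname{tr}}
\def\Toep{\operatorname{Toep}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Minimax estimation of the distribution of the autoregressive\\
coefficient from a panel of aggregated AR(1) series}
\author{Claude}
\date{Autonomous unpublished manuscript}
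\maketitle

\begin{abstract}
We study estimation of the distribution function $G$ of the autoregressive coefficient from $N$ series of length $n\ge N$, each of which is the sum of $M$ independent random-coefficient AR(1) processes. The density of $G$ is bounded by $L$, the innovations are subexponential with unknown law, and their unknown random scales are bounded away from zero and infinity. If $M+\log N$ is at most a small multiple of $\log n$, an estimator attains the Brownian bridge limit at rate $(NM)^{1/2}$. If $\log n\ll M\ll \log N\log n/\log\log n$, the minimax risk in the supremum metric equals $\exp\{-(1+o(1))\log N\log n/(\pi LM)\}$. If $M$ exceeds every power of $\log n$, the risk is of order $\log M/(\log n\,\log (NM))$, and we find its exact constant away from a discrete set of transitions. For $M\ge n^{1/2}$, and for the Gaussian limit aggregate, the risk is asymptotic to $\pi^2L/(8\log (Nn))$. In particular, when $N$ exceeds every power of $\log n$, a rate polynomial in $N$ is attainable if and only if $M=O(\log n)$.
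\end{abstract}

\section{Introduction}

The dynamics of a heterogeneous population are often modelled by giving each agent an AR(1) process whose coefficient $a\in(-1,1)$ is drawn from a distribution function (d.f.) $G$. Since Robinson \cite{Rob} and Granger \cite{Gra} it has been known that $G$ governs the behaviour of the population total, which may have long memory. In applications one seldom observes the agents themselves. A sectoral price index or a regional output series is already a sum over many of them. Accordingly, suppose that the data are
\begin{equation}\label{model}
Y_i(t)=\sum_{j=1}^M X_{ij}(t),\qquad t=1,\dots,n,\quad i=1,\dots,N,
\end{equation}
where $M$ is known and the unobserved $X_{ij}$ are independent copies of the stationary random-coefficient AR(1) process
\begin{equation}\label{ar}
X(t)=aX(t-1)+v^{1/2}\xi(t),\qquad t\in\Z .
\end{equation}

Nonparametric estimation of $G$ has been studied at the two ends of the range of $M$. For $M=1$, Leipus, Philippe, Pilipauskait\.e and Surgailis \cite{LPPS} proved that in sufficiently long panels the empirical d.f.\ of the sample autocorrelations has a Brownian bridge limit at rate $N^{1/2}$. Related work on individual data includes \cite{BSG,JW,LPPS2,OY} and, for panels of fixed length, \cite{SLN,TY}. The case $N=1$, $M=\infty$ is the \emph{disaggregation problem}. It was treated in \cite{CLP,LOPV,PPS} by orthogonal series estimators with $O(\log n)$ terms.

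The authors of \cite{LPPS} motivate their use of panel data by the information that aggregation destroys. This raises the question of how much is destroyed at a given level $M$, and of where the accuracy of a panel gives way to that of a single aggregate. The present paper answers this question in terms of the minimax risk
\begin{equation}\label{risk}
\Risk=\Risk(M,N,n):=\inf_{\widehat G}\ \sup\ \E\sup_{x\in[-1,1]}|\widehat G(x)-G(x)|.
\end{equation}
The outer supremum is over the models satisfying Assumptions A$_1$--A$_4$ of Section 2. In these models $G$ has a density bounded by $L$, the scale $v$ is independent of $a$ and bounded away from $0$ and $\infty$, and $\xi$ is subexponential. Long memory is allowed. For $N\le n$ we find three regimes.

\smallskip\noi\emph{Light aggregation} (Theorem \ref{thm:light}). If $\log n\ge C_0(M+\log N)$ for a certain constant $C_0$ and $NM\to\infty$, then $G$ can be estimated as well as if all $NM$ coefficients were observed.

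\smallskip\noi\emph{Moderate aggregation} (Theorem \ref{thm:mod}). If $\log n\ll M\ll\log N\log n/\log\log n$, then
\begin{equation}\label{intro1}
\log\Risk\ \sim\ -\frac{\log N\,\log n}{\pi LM}.
\end{equation}

\noi\emph{Heavy aggregation} (Theorem \ref{thm:heavy}). If $\log M\gg\log\log n$, then $\Risk\asymp\log M/(\log n\,\log(NM))$. If, moreover, $M\ge n^{1/2}$, or $\log N/\log M$ tends to infinity or to a noninteger limit, then
\begin{equation}\label{intro2}
\Risk\ \sim\ \frac{\pi^2L}{8}\Big\{\log(Nn)+\Big(1+\Big\lfloor\frac{\log N}{\log M}\Big\rfloor\Big)\log^+\frac n{M^2}\Big\}^{-1}.
\end{equation}

Thus polynomial accuracy in $N$ is lost as soon as $M/\log n\to\infty$, while for large $N$ the rate remains faster than logarithmic almost up to the \emph{product} $M=\log N\log n$. The two formulas have different origins. In \eqref{intro1} the information comes from the rare series in which one coefficient happens to lie far from all the others. In \eqref{intro2} it comes from the fluctuations of the covariance function across series, and each step of the integer part corresponds to one more estimable cumulant of these fluctuations. The exact minimax constant of the disaggregation problem follows as a limiting case (Corollary \ref{cor:inf}). We are not aware of earlier minimax results for \eqref{model} with $1<M<\infty$.

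Several ingredients come from elsewhere. The passage from covariances to moments of $G$ is due to \cite{Rob}, see also \cite{LOPV,PPS}. A logarithmic substitution that turns an inversion of Laplace type into a deconvolution appears in \cite{MP}. Roots of empirical characteristic functions are standard for grouped independent data \cite{LW,Mei}. Isolated sources and higher cumulants are the principles behind two methods of super-resolution microscopy, \cite{Bet} and \cite{Der} respectively, and the role of the local density of sources in super-resolution goes back to \cite{Don}. The constant in the lower bound for \eqref{intro1} rests on the sharp Remez inequality of Tikhonov and Yuditskii \cite{TiY}. Unlike \cite{LPPS}, we do not allow common shocks. Further limitations are listed in Remark \ref{rem:lim}.

Section 2 states the assumptions and shows which functionals of the coefficients can be estimated from one series. Section 3 treats light aggregation. Section 4 gives the criterion from which both lower bounds are derived. Sections 5 and 6 treat moderate and heavy aggregation. Auxiliary statements are proved in the Appendix.

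Throughout, $n\to\infty$, and $M=M_n$, $N=N_n$ are arbitrary sequences with $1\le N\le n$. The letters $C,c$ denote positive constants that may depend on $L$, $\kappa$ and an auxiliary fixed $\eps\in(0,1/50)$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable (r.v.), $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\log^+x=\max(\log x,0)$. Inequalities in proofs are meant for large $n$.

\section{Estimation of linear functionals from a single aggregate}

Fix known constants $L>1/2$ and $\kappa\ge2$.

\smallskip\noi{\bf Assumption A$_1$}\ \ The $\xi(t)$ are i.i.d.\ with mean $0$, variance $1$ and $\|\xi(0)\|_q\le\kappa q$ for all $q\ge2$.

\smallskip\noi{\bf Assumption A$_2$}\ \ The r.v.\ $v$ takes values in $[1/\kappa,\kappa]$.

\smallskip\noi{\bf Assumption A$_3$}\ \ The d.f.\ $G$ of $a\in(-1,1)$ has a density $g\le L$, and $\E(1-|a|)^{-1}<\infty$.

\smallskip\noi{\bf Assumption A$_4$}\ \ $a$, $v$ and $\{\xi(t)\}$ are independent, and the triples $(a_{ij},v_{ij},\{\xi_{ij}(t)\})$ defining the $X_{ij}$ are independent copies of $(a,v,\{\xi(t)\})$.

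\smallskip
Assumption A$_3$ is the condition imposed on $G$ in \cite{LPPS}, with H\"older exponent $1$. The laws of $v$ and $\xi(0)$ are unknown.

Given its coefficients $(a_{ij},v_{ij})_{j\le M}$, the series $Y_i$ has covariance $\int x^{|t|}(1-x^2)^{-1}\mu_i(\d x)$, where $\mu_i:=\sum_jv_{ij}\delta_{a_{ij}}$. Write $\mu_i(f):=\int f\,\d\mu_i$. For $f$ holomorphic in the disc $|z|<1+\eps/2$, let $[f]$ be the supremum of $|f|$ over this disc. In the next statement the index $i$ is omitted.

\begin{prop}\label{prop:lin}
Let A$_1$--A$_4$ hold and let $J_1,\dots,J_r$ be disjoint blocks of $\ell\ge32$ consecutive time points. For every $f$ with $[f]<\infty$ there are statistics $\widehat\mu^{(b)}(f)$, computed from $\{Y(t),t\in J_b\}$ and real when $f$ is real on $[-1,1]$, and r.v.s $\widetilde\mu^{(b)}(f)$, $1\le b\le r$, such that
\begin{align}
\|\widehat\mu^{(b)}(f)-\mu(f)\|_q+\|\widetilde\mu^{(b)}(f)-\mu(f)\|_q&\le Cq^4M\ell^{-1/2}[f],\qquad q\ge2,\label{lin1}\\
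\|\widehat\mu^{(b)}(f)-\widetilde\mu^{(b)}(f)\|_2&\le CM\ell^{-3/2}[f].\label{lin2}
\end{align}
Given the coefficients, $\widetilde\mu^{(1)}(f),\dots,\widetilde\mu^{(r)}(f)$ are independent with mean $\mu(f)$.
\end{prop}

\noi{\sc Proof.} See Appendix.
\medskip

When $r=1$ and $\ell=n$ we write $\widehat\mu_i(f)$. We shall use the substitution
$$
u_\eps(z):=\log\frac{1+\eps+z}{1+\eps-z}.
$$
It satisfies $[u_\eps]\le C$ and $|\Im u_\eps|<\pi/2$, and under A$_3$ the r.v.\ $u_\eps(a)$ has a density bounded by
\begin{equation}\label{B}
B:=(1+\eps)L/2 .
\end{equation}
Since $[e^{\ii\lambda u_\eps}]\le e^{\pi|\lambda|/2}$, one series gives access to the Fourier transform of $\mu_i/M$, in the variable $u_\eps$, up to a frequency of about $\pi^{-1}\log n$.

\section{Light aggregation}

\begin{thm}\label{thm:light}
There is $C_0=C_0(L,\kappa)$ such that, if A$_1$--A$_4$ hold, $NM\to\infty$ and $\log n\ge C_0(M+\log N)$, then the estimator $\widehat G$ defined below satisfies
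$$
(NM)^{1/2}(\widehat G(x)-G(x))\ \Rightarrow\ W(x),\qquad x\in[-1,1],
$$
in the supremum metric, where $W$ is a centred Gaussian process with covariance $G(x\wedge y)-G(x)G(y)$.
\end{thm}

\noi{\sc Proof.} We use a version of Prony's method. For each $i$ choose $\widehat a_{ij}\in[-1,1]$ and $\widehat v_{ij}\in[1/\kappa,\kappa]$, $j\le M$, minimizing $\max_{0\le t\le2M}|\sum_j\widehat v_{ij}\widehat a_{ij}^t-\widehat\mu_i(x^t)|$. Let $\widehat G$ be the empirical d.f.\ of all the $\widehat a_{ij}$. Put
$$
\Delta:=\max_{i\le N,\ t\le2M}|\widehat\mu_i(x^t)-\mu_i(x^t)|,\qquad p_i(x):=\prod_j(x-a_{ij}),\qquad \widehat p_i(x):=\prod_j(x-\widehat a_{ij}).
$$
The moments of order at most $2M$ of the fitted measure differ from those of $\mu_i$ by at most $2\Delta$. The polynomial $\widehat p_i^{\,2}$ vanishes at the fitted atoms, and the absolute values of its coefficients sum to at most $4^M$. Hence $\widehat p_i(a_{ij})^2\le\kappa\mu_i(\widehat p_i^{\,2})\le2\kappa4^M\Delta$.

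By \eqref{lin1}, $\E\Delta\le CNM^24^Mn^{-1/2}$. By A$_3$, $\E|p_i'(a_{ij})|^{-1/2}\le(4L)^{M-1}$. Let $\delta:=(NM)^{-3}$ and let $C_0$ be large. With probability tending to one, $\Delta\le n^{-1/4}$, all $|p_i'(a_{ij})|\ge(4L)^{-2M}\delta$, and any two of the $NM$ coefficients are more than $2\delta$ apart. On this event $\sum_j|\widehat p_i(a_{ij})/p_i'(a_{ij})|<\delta$ for all $i$. Lagrange's formula
$$
\frac{\widehat p_i(x)}{p_i(x)}=1+\sum_j\frac{\widehat p_i(a_{ij})}{p_i'(a_{ij})(x-a_{ij})}
$$
then shows that $\widehat p_i$ and $p_i$ have the same sign at the points $a_{ij}\pm\delta$. So each interval $(a_{ij}-\delta,a_{ij}+\delta)$ contains exactly one root of $\widehat p_i$. Consequently $\widehat G$ differs from the empirical d.f.\ of the $a_{ij}$ by at most $(NM)^{-1}$, and Donsker's theorem applies. \hfill$\Box$

\begin{rem}{\rm Under the conditions of Theorem \ref{thm:light}, the Kolmogorov--Smirnov test of a simple hypothesis in \cite{LPPS} remains valid with this $\widehat G$ and with $N$ replaced by $NM$.}
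\end{rem}

\section{A criterion for lower bounds}

In all lower bounds $\xi(0)$ is standard normal, and $v$ has the law $\mathcal N(1,\sigma^2)$ conditioned on $[1/2,3/2]$, where $\sigma^{-2}:=32\log(nM)$. The position of one agent is then hidden both by sampling noise and by the unknown scales of the other $M-1$ agents in its series. The following norm measures the two effects together.

For $|z|<1$ let $e(z):=(z^t/(1-z^2))_{t\ge0}\in\ell^2$. For a configuration $\x=(x_1,\dots,x_{M-1})\in(-1,1)^{M-1}$ and complex $b\in\ell^2$ put
$$
\mathbf S:=\sigma^2\sum_je(x_j)e(x_j)^\top+\frac{M^2}n\,\mathbf I,\qquad \|b\|_\x^2:=\bar b^\top\mathbf S^{-1}b .
$$
Call $f(z)=p^\top e(z)$, with real $p\in\ell^2$, \emph{admissible} if
\begin{equation}\label{adm}
p^\top\mathbf Sp=\sigma^2\sum_jf(x_j)^2+\frac{M^2}n|p|^2\le1 .
\end{equation}
Duality, applied to the real and imaginary parts of $e(z)$, gives
\begin{equation}\label{dual}
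\|e(z)\|_\x\le\sqrt2\,\sup\{|f(z)|:f\text{ admissible}\}.
\end{equation}
The inverse of $u_0(z)=\log((1+z)/(1-z))$ is $z=\tanh(w/2)$. For this $z$ we have $1-z^2=\cosh^{-2}(w/2)$ and $1-|z|^2=\cos(\Im w)|\cosh(w/2)|^{-2}$. Therefore, for admissible $f$,
\begin{equation}\label{strip}
|f(z)|+\|e(z)\|_\x\le\frac{2n^{1/2}}M|e(z)|\le C\frac{n^{1/2}}Me^{2|\Re w|},\qquad |\Im w|\le(1-\eps)\frac\pi2 .
\end{equation}

\begin{prop}\label{prop:low}
There is an absolute constant $c_0>0$ with the following property. Let $g_\pm=g_0\pm\psi$ be densities satisfying A$_3$, where $\psi$ vanishes outside a compact interval $I\subset(-1,1)$, and let $\mathcal X$ be a set of configurations. All of these may depend on $n$. Suppose that
\begin{itemize}
\item[\rm(a)] $\P(\x\notin\mathcal X)=o(1/(NM))$, uniformly over independent $x_j$ each of which has density $g_+$ or $g_-$;
\item[\rm(b)] $\|e(x)-e(0)\|_\x\le c_0/2$ for all $x\in I$ and $\x\in\mathcal X$;
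\item[\rm(c)] uniformly over $\x\in\mathcal X$ and over holomorphic maps $\Lambda$ of $\{\|b\|_\x<c_0\}$ into the unit ball of a Banach space,
$$
\Big\|\int_I\Lambda(e(x)-e(0))\psi(x)\,\d x\Big\|=o\Big(\frac1{MN^{1/2}}\int_Ig_0\Big).
$$
\end{itemize}
Then the total variation distance between the laws of the panel under $g_+$ and $g_-$ tends to zero, and
$\Risk\ge(1-o(1))\sup_x|\int_{-1}^x\psi|$.
\end{prop}

\noi{\sc Proof.} See Appendix.

\section{Moderate aggregation}

Put $Q:=M^{-1}\log N\log n$.

\begin{thm}\label{thm:mod}
Let $N\le n$ and $M/\log n\to\infty$. If $Q/\log\log n\to\infty$, then the minimax risk under A$_1$--A$_4$ satisfies
\begin{equation}\label{mod}
\Risk=\exp\Big\{-(1+o(1))\frac Q{\pi L}\Big\}.
\end{equation}
If the condition on $Q$ is replaced by $M\le n$, we still have
\begin{equation}\label{modlow}
\Risk\ge(\log n)^{-5}\exp\Big\{-(1+o(1))\frac Q{\pi L}\Big\}.
\end{equation}
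\end{thm}

\noi{\sc Proof.} \emph{Upper bound.} The estimator weights the series so as to retain those that have no coefficient in a window around a point $y$, except possibly very close to $y$. With $B$ as in \eqref{B}, set
$$
k:=\frac{(1-\eps)\log n}\pi,\qquad\rho:=\frac{(1-\eps)\log N}{2BM},\qquad
\phi(w):=\frac1M\cos^2\Big(\frac k2\sqrt{w^2-\rho^2}\Big),
$$
and $A:=\phi(0)$, $\delta:=A^{-(1-\eps)}$. The Chebyshev-type window $\phi$ is entire. On $\R$ it satisfies $0\le\phi\le A$, with $\phi\le1/M$ outside $[-\rho,\rho]$. Also $|\phi(w)|\le e^{k(|\Im w|+\rho)}$, because $(\Im\sqrt{w^2-\rho^2})^2\le(\Im w)^2+\rho^2$. Our assumptions give $\rho\to0$, $M\le(\log n)^2$ and $\log\log n\ll Q\ll\log N$. Hence
\begin{equation}\label{A}
\log A\sim k\rho=\frac{(1-\eps)^2}{1+\eps}\,\frac Q{\pi L},\qquad AM=N^{o(1)},\qquad k\delta\to0,\qquad\delta<\rho .
\end{equation}

Let $y$ run over the $O(1/\delta)$ points of $\delta\Z$ within distance $1$ of $u_\eps([-1,1])$. All bounds below are uniform in $y$ and in the model. Define
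$$
f_m:=(u_\eps-y)^m\phi(u_\eps-y),\qquad Z_m:=vf_m(a),\qquad m=0,1,2,
$$
and, for $\theta=(\theta_0,\theta_1)\in\R^2$,
$$
\Phi(\theta):=\E e^{-Z_2+\ii\theta_0Z_0+\ii\theta_1Z_1},\qquad
\overline\Psi(\theta):=\frac1N\sum_{i=1}^Ne^{-\mu_i(f_2)+\ii\theta_0\mu_i(f_0)+\ii\theta_1\mu_i(f_1)} .
$$
Then $\E\overline\Psi=\Phi^M$. Let $\widehat\Psi$ be $\overline\Psi$ with $\widehat\mu_i$ in place of $\mu_i$. We first estimate $\Phi$ on $\Omega:=[-1,1]^2$.

Since $\Phi(0)\ge1-2B\rho-C/M$,
\begin{equation}\label{p}
p:=\Phi(0)^M\ge N^{-1+\eps-o(1)}.
\end{equation}
To compare $\Phi(\theta)$ with $\Phi(0)$, write $w=u_\eps(a)-y$. If $|w|\ge\rho$, then $|Z_0|+|Z_1|\le C/M$. If $\eps^2\rho\le|w|\le(1-\eps^2)\rho$, then $Z_2\ge c\rho^2e^{\eps k\rho}/M\ge M$. The remaining values of $w$ have probability at most $4B\eps^2\rho$. Thus $M|\Phi(\theta)-\Phi(0)|\le C+4\eps^2\log N$ on $\Omega$, and
\begin{equation}\label{Philow}
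|\Phi(\theta)|^M\ge pN^{-4\eps^2-o(1)},\qquad\theta\in\Omega .
\end{equation}

For smooth $h$ we have $\sup_\Omega|h|\le C\sum_{\alpha\in\{0,1\}^2}\int_\Omega|\partial^\alpha h|$. These derivatives of a summand of $\overline\Psi$ are bounded by $(CAM)^2e^{-\mu_i(f_2)}$, and $\E e^{-2\mu_i(f_2)}\le p$. By \eqref{A} and \eqref{p},
$$
\E\sup_\Omega|\overline\Psi-\Phi^M|\le N^{o(1)}(p/N)^{1/2}\le pN^{-\eps/2+o(1)}.
$$
Next, $[f_m]\le n^{(1-\eps)/2+o(1)}$. By \eqref{lin1} with $q=12/\eps$, the inequalities $|\widehat\mu_i(f_m)-\mu_i(f_m)|\le n^{-\eps/4}$ hold for all $i,m,y$ with probability at least $1-1/n$. They imply $\sup_\Omega|\widehat\Psi-\overline\Psi|\le Cn^{-\eps/4}\overline\Psi(0)$. Markov's inequality and a union bound over $y$ now show that, with probability at least $1-N^{-c}$,
$$
\sup_\Omega|\widehat\Psi-\Phi^M|\le pN^{-\eps/5}\quad\text{for all }y .
$$
On this event $|\widehat\Psi/\Phi^M-1|\le N^{-\eps/10}$ on $\Omega$, by \eqref{Philow} and $\eps<1/50$. Let $\widehat\Phi$ be the continuous $M$th root of $\widehat\Psi$ on $\Omega$ that is positive at $0$, and put $\widehat\Phi:=0$ if $\widehat\Psi$ has a zero in $\Omega$. On the same event $\widehat\Phi=\Phi\cdot(\widehat\Psi/\Phi^M)^{1/M}$ with the principal root, so
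\begin{equation}\label{Phihat}
\sup_\Omega|\widehat\Phi-\Phi|\le CN^{-\eps/10}.
\end{equation}

We now pass from $\Phi$ to $G$. Fix a $C^\infty$ function $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\Z}\chi(\cdot-j)=1$. Fix also a $C^\infty$ function $\beta$, compactly supported in $(0,\infty)$ and equal to $1$ on $[1/(2\kappa),\kappa]$. Put
$$
\Xi(z_0,z_1):=\beta(z_0/A)\,\chi\big(z_1/(\delta z_0)\big)\,e^{z_1^2/z_0}.
$$
We have $Z_1=wZ_0$ and $Z_2=w^2Z_0$, and $A/2\le\phi(w)\le A$ for $|w|\le\delta$. It follows that $\Xi(Z_0,Z_1)e^{-Z_2}=\chi(w/\delta)$ identically. Since $\delta^2A\le1$, the functions $(s,t)\mapsto\Xi(As,\delta At)$ have a fixed compact support, and their derivatives of each order are bounded uniformly in $n$. Since $\delta A=A^\eps$, we obtain $\Xi(z)=\int\check\Xi(\theta)e^{\ii\theta^\top z}\d\theta$ with $\int|\check\Xi|\le C$ and $\int_{\R^2\setminus\Omega}|\check\Xi|\le\delta^2$. Hence $\E\chi(w/\delta)=\int\check\Xi\,\Phi$. By \eqref{Phihat}, the statistic $\widehat m_y:=\Re\int_\Omega\check\Xi\,\widehat\Phi$ satisfies
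$$
\big|\widehat m_y-\E\chi\big((u_\eps(a)-y)/\delta\big)\big|\le2\delta^2 .
$$
Let $\widehat G(x)$ be $\sum_{y\le u_\eps(x)}\widehat m_y$, truncated to $[0,1]$. The sum $\sum_{y\le u_\eps(x)}\chi((u_\eps(a)-y)/\delta)$ equals $\1(a\le x)$ unless $|u_\eps(a)-u_\eps(x)|\le\delta$. Therefore $\Risk\le C\delta+N^{-c}\le C\delta$. As $\eps$ is arbitrary, \eqref{A} gives the upper bound in \eqref{mod}.

\medskip
\emph{Lower bound.} It suffices to prove \eqref{modlow}. Fix a continuous density $g_0$, positive on $(-1,1)$ and satisfying A$_3$, with $g_0(0)=(1-2\eps)L$. In this part put
$$
k:=\frac{(1+8\eps)\log n}\pi,\qquad q_1:=\frac{k\log N}{(1-3\eps)(1-4\eps)LM}+\log\log n,\qquad h:=\frac{e^{-q_1}}{(\log n)^2},
$$
and $d:=\lceil4\log n\rceil$, $I:=[-h,h]$,
$$
\psi(x):=\eps L\,\sign\sin\big((d+1)\arccos(x/h)\big)\,\1(x\in I).
$$
This is a multiple of the sign of a Chebyshev polynomial of the second kind. It is orthogonal to the polynomials of degree less than $d$, and $\sup_x|\int_{-1}^x\psi|\ge ch/d$.

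Under $g_\pm$, the points $y_j:=u_0(x_j)$ have densities bounded away from zero on every fixed compact interval. For some fixed $\eta>0$ these densities are at least $(1-4\eps)L/2$ on $[-2\eta,2\eta]$. Note that $q_1=o(\log n)$. Apply Lemma \ref{lem:remez} twice: with $J'=[-\eta,\eta]$ and $q=q_1$, and with $J'=[-\eps^{-1/2},\eps^{-1/2}]$ and $q=q_2:=Cq_1$, where $C$ is large. Both conclusions hold on a set $\mathcal X$ of configurations with
$$
\P(\x\notin\mathcal X)\le\frac{C\log n}N\exp\Big\{-c\frac M{\log n}\log\log n\Big\}=o\Big(\frac1{NM}\Big).
$$
This is condition (a) of Proposition \ref{prop:low}.

Let $\x\in\mathcal X$, let $f$ be admissible, and set $F(w):=\sigma f(\tanh(w/2))\,n^{-\eps w^2}$. By \eqref{adm}, $|F(y_j)|\le n^{-\eps y_j^2}$. By \eqref{strip}, $|F|\le n^{(1+5\eps)/2}$ in the strip $|\Im w|\le(1-\eps)\pi/2$, and $|F(y)|<1$ for real $|y|\ge\eps^{-1/2}$. Let the maximum $F_*$ of $|F|$ over $\R$ be attained at $y_*$. By the three lines theorem,
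\begin{equation}\label{three}
|F(w)|\le\max(F_*,1)\,e^{k|\Im w|}\quad\text{in the strip}.
\end{equation}
We claim that $F_*\le e^{q_1}$. We may assume $F_*\ge1$, so that $|y_*|\le\eps^{-1/2}$. If $|y_*|>\eta$, the second application of the lemma gives a point $y_j=y_*+o(1)$ with $F_*\le e^{q_2}|F(y_j)|\le e^{q_2}n^{-\eps\eta^2/4}<1$, a contradiction. So $|y_*|\le\eta$, and the first application proves the claim.

By \eqref{three} and \eqref{dual}, $\|e(z)\|_\x\le Ce^{q_1}(\log n)^{1/2}$ for $|z|\le1/\log n$. Schwarz's lemma then gives $\|e(z)-e(0)\|_\x\le C(\log n)^{-1/2}$ for $|z|\le2h$, which implies (b). It also shows that $\Lambda(e(z)-e(0))$ is holomorphic and bounded by $1$ for $|z|\le2h$. On $I$ this function is within $2^{1-d}$ of its Taylor polynomial of degree $d-1$. Since $\int|\psi|\le\int_Ig_0$ and $2^{-d}=o(n^{-3/2})$, condition (c) holds. Thus $\Risk\ge ch/d\ge ce^{-q_1}(\log n)^{-3}$. As $\eps$ is arbitrary, \eqref{modlow} follows. \hfill$\Box$

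\section{Heavy aggregation}

Put
$$
\tau:=2+\frac{\log N}{\log M},\qquad D_r:=\log(Nn)+(r-1)\log^+\frac n{M^2},\quad r=1,2,\dots,
$$
so that $M^\tau=NM^2$.

\begin{thm}\label{thm:heavy}
Let $N\le n$ and $\log M/\log\log n\to\infty$. Then the minimax risk under A$_1$--A$_4$ satisfies
\begin{equation}\label{order}
\Risk\asymp\frac{\log M}{\log n\,\log(NM)} .
\end{equation}
If, in addition, $M\ge n^{1/2}$, or $\tau\to\infty$, or $\tau$ tends to a noninteger limit, then
\begin{equation}\label{exact}
\Risk\sim\frac{\pi^2L}{8D_{\lfloor\tau\rfloor}} .
\end{equation}
\end{thm}

\noi{\sc Proof.} Let $r_\pm:=\lfloor(1\pm\eps)\tau\rfloor$, so that $1\le r_\pm=o(\log n)$. We shall prove that
\begin{equation}\label{two}
\big((1-\eps)(1-4\eps)-o(1)\big)\frac{\pi^2L}{8D_{r_+}}\ \le\ \Risk\ \le\ \Big(\frac{1+\eps}{1-\eps}+o(1)\Big)\frac{\pi^2L}{8D_{r_-}} .
\end{equation}
Letting $\eps\to0$ gives \eqref{exact} in each of the three cases. Considering $M\ge n^{1/4}$ and $M<n^{1/4}$ separately, we see that $D_{r_\pm}\asymp(\tau-1)\log n$, which gives \eqref{order}.

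\medskip
\emph{Upper bound.} Take $r:=r_-$ if $M<n^{1/2}$ and $r:=1$ otherwise. In both cases $D_r=D_{r_-}$. Put $K:=(1-\eps)D_r/\pi\le(\log n)^2$ and $\varphi(\lambda):=\E e^{\ii\lambda u_\eps(a)}$. We first construct $\widehat\varphi$ with
\begin{equation}\label{cf}
\sup_{|\lambda|\le K}\E|\widehat\varphi(\lambda)-\varphi(\lambda)|\le C(M\wedge n)^{-\eps/2}.
\end{equation}
For $|\lambda|\le K$ let $f:=e^{\ii\lambda u_\eps/r}$ and $Z:=vf(a)$. Then
$$
[f]\le e^{(1-\eps)D_r/(2r)},\qquad \E Z^r=\varphi(\lambda)\,\E v^r .
$$
We estimate $\E Z^r$. We then divide by the real part of the corresponding estimate for $\lambda=0$, replaced by $\kappa^{-r}$ if it is smaller than that. The division multiplies a uniform bound on the mean error by at most $2\kappa^r$.

If $r=1$, use $(NM)^{-1}\sum_i\widehat\mu_i(f)$. By Proposition \ref{prop:lin} its mean error is at most $C(Nn)^{-1/2}[f]+CM^{-1/2}$, and \eqref{cf} follows.

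Let $r\ge2$. Then $N\ge M^{2\eps}\ge r$ and $D_r=\tau\log M+r\log(n/M^2)$. Put $V:=M^{(1-\eps)\tau/(2r)}$, so that $M^{1/2}\le V$ and $Mn^{-1/2}[f]\le V$. Use Proposition \ref{prop:lin} with $r$ blocks of length $\lfloor n/r\rfloor$, and use \eqref{burk} for the centred sum $\mu_i(f)-M\E Z$. With $V_1:=(\log n)^CV$ we get
\begin{equation}\label{V}
\|\widehat\mu_i^{(b)}(f)-M\E Z\|_{2r}+\|\widetilde\mu_i^{(b)}(f)-M\E Z\|_{2r}\le V_1,\qquad
\|\widehat\mu_i^{(b)}(f)-\widetilde\mu_i^{(b)}(f)\|_2\le V_1/n .
\end{equation}
Let $\cum_l$ be the coefficient of $t^l/l!$ in $\log\E e^{tZ}$. For $2\le l\le r$ put $\omega:=e^{2\pi\ii/l}$, and form from $l$ series the statistic
$$
\Pi_l:=\frac1l\prod_{b=1}^l\ \sum_{m=1}^l\omega^m\,\widehat\mu_m^{(b)}(f).
$$
If $\widehat\mu$ is replaced by $\widetilde\mu$, its expectation becomes $l^{-1}\E(\sum_m\omega^m\mu_m(f))^l=M\cum_l$. This is Good's formula \cite{Good}: the cumulants of $\sum_m\omega^m\mu_m(f)$ of order below $l$ vanish, and that of order $l$ equals $lM\cum_l$. Since $\sum_m\omega^m=0$, the terms in each factor of $\Pi_l$ may be centred at $M\E Z$. H\"older's inequality and \eqref{V} give
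$$
\|\Pi_l\|_2\le(lV_1)^l,\qquad|\E\Pi_l-M\cum_l|\le(lV_1)^l/n .
$$
The average of $\Pi_l/M$ over $\lfloor N/l\rfloor$ disjoint groups of series therefore estimates $\cum_l$ with mean error at most
$$
(\log n)^{Cr}\frac{V^r}{MN^{1/2}}=(\log n)^{Cr}M^{-\eps\tau/2}.
$$
The same bound holds for the estimator $(NM)^{-1}\sum_i\widehat\mu_i^{(1)}(f)$ of $\cum_1$. Project these estimates onto the discs $|z|\le(\kappa l)^l$, which contain the true values. Substitute them in the expression of $\E Z^r$ as a sum of at most $r^r$ products of cumulants. This multiplies the error bound by at most $(\log n)^{Cr}$. Since $r\le\tau$ and $\log\log n=o(\log M)$, all such factors are $M^{o(\tau)}$, and \eqref{cf} follows.

We have $|\varphi(\lambda)-1|\le[u_\eps]|\lambda|$, and after one more projection $\widehat\varphi$ satisfies the same inequality. To invert, we use the classical best $L^1$ approximation of a step by a function of exponential type (see \cite{Vaa}),
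$$
S(y):=\frac12+\frac12\int_0^1\cot(\pi s/2)\sin(sy)\,\d s .
$$
Moving the path of integration to the vertical rays from $0$ and $1$ gives
$1-S(y)=\frac12\sin y\int_0^\infty e^{-ty}\tanh(\pi t/2)\,\d t$ for $y>0$. Also $\int_0^\infty|\sin y|e^{-ty}\d y=\coth(\pi t/2)/(1+t^2)$. Hence the odd function $S_0:=S-\1_{(0,\infty)}$ has $\int_\R|S_0|=\pi/2$. Define
$$
\widehat G(x):=\frac12+\frac12\int_0^1\cot(\pi s/2)\,\Im\big(e^{\ii sKu_\eps(x)}\,\widehat\varphi(-sK)\big)\,\d s .
$$
Replacing $\widehat\varphi$ by $\varphi$ changes this function, in expected supremum norm, by at most
$$
C\int_0^1s^{-1}\min\{Ks,(M\wedge n)^{-\eps/2}\}\,\d s=o(1/K).
$$
After the replacement it equals $\E S(K(y-u_\eps(a)))$, where $y=u_\eps(x)$. The density $\gamma$ of $u_\eps(a)$ lies between $0$ and $B$, and $\int S_0=0$. So the remaining error is
$$
\Big|\int_\R S_0(K(y-w))\big(\gamma(w)-B/2\big)\,\d w\Big|\le\frac B2\cdot\frac\pi{2K}=\frac{(1+\eps)\pi L}{8K}.
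$$
This proves the second inequality in \eqref{two}.

\medskip
\emph{Lower bound.} Now let $r:=r_+$, $K:=D_r/((1-4\eps)\pi)$ and $U:=2\eps^{-1/2}$. Note that $r=o(K)$. Fix a continuous density $g_0$ satisfying A$_3$, with $0<g_0<L$ on $(-1,1)$ and $g_0(0)=L/2$. Put $I:=\{x:|u_0(x)|\le U\}$ and
$$
\psi(x):=(1-\eps)\frac L2\,e^{-\eps Ky^2}\sign(\sin Ky)\,\1(|y|\le U),\qquad y=u_0(x).
$$
Since $\psi$ is odd and $K\to\infty$, the functions $g_0\pm\psi$ are densities satisfying A$_3$. They are bounded away from zero on compact subsets of $(-1,1)$, uniformly in $n$. Let $\vartheta(y):=e^{-\eps Ky^2}\cosh^{-2}(y/2)$. The primitive of $\sign(\sin Ky)$ that vanishes at $0$ is periodic with mean $\pi/(2K)$, and $\int|\vartheta''|\le CK^{1/2}$. Two integrations by parts give
$$
\int_0^1\psi=(1-\eps)\frac L4\int_0^U\vartheta(y)\sign(\sin Ky)\,\d y\sim\frac{(1-\eps)\pi L}{8K}.
$$
It remains to check conditions (a)--(c) of Proposition \ref{prop:low}.

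We first find a set $\mathcal X$ satisfying (a) on which
\begin{equation}\label{samp}
\sup_{x\in I}\|e(x)\|_\x\le M^{-1/2+o(1)}.
\end{equation}
If $M\ge n$, this holds for every $\x$ by \eqref{strip}. Let $M<n$. Take for $\mathcal X$ the configurations in which every interval of length $c_1/\log n$ in $[-U-3,U+3]$ contains at least $c_2M/\log n$ of the points $u_0(x_j)$. For any $c_1$ and small enough $c_2$, Chernoff's bound gives $\P(\x\notin\mathcal X)\le C(\log n)e^{-cM/\log n}=o(n^{-2})$.

For admissible $f$ and $|y|\le U$, let $F(w):=f(\tanh(w/2))\,n^{-(w-y)^2}$ and $F_*:=\max_\R|F|\ge|f(\tanh(y/2))|$. Suppose that $F_*\ge n^{-1/2}$. By \eqref{strip}, the maximum is attained within distance $2$ of $y$, and $|F|\le n^2$ for $|\Im w|\le1$. The three lines theorem gives $|F(w)|\le F_*n^{3|\Im w|}$, so $|F'|\le CF_*\log n$ on $\R$ by Cauchy's estimate. For small $c_1$, therefore, $|f(\tanh(\cdot/2))|\ge F_*/2$ on one of the above intervals. Now \eqref{adm} yields $F_*\le CM^{-1/2}\log n$. This bound is trivial if $F_*<n^{-1/2}$. By \eqref{dual} we obtain \eqref{samp}, and hence (b).

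To prove (c), expand $\Lambda=\sum_{l\ge0}\Lambda_l$ into homogeneous polynomials. By Cauchy's estimate, $\|\Lambda_l(b)\|\le(\|b\|_\x/c_0)^l$ for all $b$. The term $l=0$ integrates to zero against $\psi$. By \eqref{samp} and $r+1>(1+\eps)\tau$, the terms $l>r$ contribute at most
$$
M^{-(r+1)(1/2-o(1))}=o(M^{-\tau/2})=o(M^{-1}N^{-1/2}).
$$
For $1\le l\le r$ put $F_l(w):=\Lambda_l\big(e(\tanh(w/2))-e(0)\big)\vartheta(w)$. Observe that
$$
\max_{1\le l\le r}\Big(\frac{n^{1/2}}M\Big)^l=\frac{e^{D_r/2}}{MN^{1/2}},\qquad 2l|y|\le\frac{\eps Ky^2}2+\frac{2r^2}{\eps K}.
$$
Together with \eqref{strip} and $r=o(K)$, this shows that for $|\Im w|\le(1-\eps)\pi/2$,
\begin{equation}\label{Fl}
MN^{1/2}\|F_l(w)\|\le\exp\Big\{\frac{(1-4\eps)\pi K}2+\eps K(\Im w)^2-\frac{\eps K}2(\Re w)^2+o(K)\Big\}.
\end{equation}
In particular $MN^{1/2}\int_{|y|>U}\|F_l(y)\|\d y\le e^{-cK}$. Next expand $\sign(\sin Ky)=\frac4\pi\sum_{m\text{ odd}}m^{-1}\sin mKy$. In each integral $\int_\R F_l(y)e^{\pm\ii mKy}\d y$, move the contour to $\Im w=\pm(1-\eps)\pi/2$. By \eqref{Fl},
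$$
MN^{1/2}\Big\|\int_\R F_l(y)\sign(\sin Ky)\,\d y\Big\|\le\exp\Big\{\Big(\frac{\pi^2}4-\frac{3\pi}2\Big)\eps K+o(K)\Big\}\le e^{-\eps K}.
$$
These bounds are uniform in $l\le r$, and $re^{-cK}\to0$. Since $\int_Ig_0$ is a positive constant, (c) holds. This proves \eqref{two} and the theorem. \hfill$\Box$

\begin{cor}\label{cor:poly}
Let $N\le n$ and $\log N/\log\log n\to\infty$. Then $\Risk=O(N^{-c})$ for some $c>0$ if and only if $M=O(\log n)$.
\end{cor}

\noi{\sc Proof.} Along any subsequence with $M/\log n\to\infty$ we have $\Risk\ge N^{-o(1)}$, by \eqref{modlow} when $M\le n$ and by \eqref{order} when $M>n$.

Conversely, let $M=O(\log n)$, and suppose that $\Risk\ge N^{-\eta_n}$ along a subsequence, with $\eta_n\to0$. Choose $t_n\to\infty$ with $t_n\eta_n\to0$ and $t_n\log\log n=o(\log N)$. Add up the series in groups of $\lceil t_n\log n/M\rceil$. The result is a panel of the form \eqref{model} with $M'\sim t_n\log n$ and $\log N'\sim\log N$. Applying \eqref{mod} to it gives $\Risk\le N^{-c/t_n}$, a contradiction. \hfill$\Box$

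\begin{cor}\label{cor:inf}
Suppose that one observes $N\le n$ independent samples of length $n$ from the centred Gaussian process with covariance $\E v\cdot\E[a^{|t|}/(1-a^2)]$. Under A$_2$ and A$_3$, the minimax risk for $G$ in the supremum metric is asymptotic to $\pi^2L/(8\log(Nn))$.
\end{cor}

\noi{\sc Proof.} For fixed $N$ and $n$ these data are the limit in distribution of $\{M^{-1/2}Y_i(t)\}$ as $M\to\infty$. The bounds in the proof of \eqref{two} are uniform in $M\ge n^{1/2}$, because the sequence $M_n$ was arbitrary. For such $M$, the estimator, truncated to $[0,1]$, is a continuous function of $\{M^{-1/2}Y_i(t)\}$ that does not depend on $M$. Hence its risk passes to the limit. The densities $g_\pm$ do not depend on $M$ either, and $\E v=1$ in the lower bound. It remains to note that total variation distance is lower semicontinuous under weak convergence. \hfill$\Box$

\begin{rem}\label{rem:lim}{\rm The following cases are not settled here.
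\begin{enumerate}
\item For $M$ between $\log N\log n/\log\log n$ and the powers of $\log n$, the exact order of $\Risk$ is not determined. For $M\asymp\log n$ we do not find the exponent of the polynomial rate.
\item When $M<n^{1/2}$ and $\tau$ tends to an integer, Theorem \ref{thm:heavy} gives only the order of $\Risk$.
\item The lower bounds use a nondegenerate law of $v$, although its variance tends to zero. They are not proved for finite $M$ in the smaller model where all agents have the same scale.
\item For $M=1$, the growth condition in Theorem \ref{thm:light} is more restrictive than that of \cite{LPPS}.
\end{enumerate}}
\end{rem}

\section{Appendix: remaining proofs and a sampling lemma}

Burkholder's inequality \cite{Bur}, followed by Minkowski's inequality, gives for martingale differences $d_j$ and $q\ge2$
\begin{equation}\label{burk}
\Big\|\sum_jd_j\Big\|_q\le(q-1)\Big(\sum_j\|d_j\|_q^2\Big)^{1/2}.
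\end{equation}
Let $\boldsymbol\xi$ be a sequence of independent r.v.s satisfying A$_1$, and let $\mathbf H$ be a matrix of finite rank. Apply \eqref{burk} once to the diagonal part of the quadratic form and twice to its off-diagonal part. With $\|\cdot\|_{\rm HS}$ denoting the Hilbert--Schmidt norm, this gives
\begin{equation}\label{quad}
\|\boldsymbol\xi^\top\mathbf H\boldsymbol\xi-\tr\mathbf H\|_q\le Cq^4\|\mathbf H\|_{\rm HS}.
\end{equation}

\medskip
\noi{\sc Proof of Proposition \ref{prop:lin}.} Condition on the coefficients and label the block as $\{1,\dots,\ell\}$. Put $\nabla Y(s):=Y(s)-Y(s-2)$ and $m(t):=\mu(x^t)$. The covariances $\gamma(t)$ of $\nabla Y$ satisfy
\begin{equation}\label{rec}
\gamma(0)=2m(0),\qquad\gamma(1)=m(1),\qquad\gamma(t)=m(t)-m(t-2),\quad t\ge2 .
\end{equation}
Since $|1-e^{2\ii\lambda}|=2|\sin\lambda|\le2|1-ae^{\ii\lambda}|$ for all real $a$, the spectral density of $\nabla Y$ is at most $4\kappa M/(2\pi)$. Hence $(\nabla Y(s))_{\ell/2<s\le\ell}=\mathbf A\boldsymbol\xi$, where $\boldsymbol\xi$ lists the innovations, $\|\mathbf A\|_{\rm op}^2\le4\kappa M$ and $\|\mathbf A\|_{\rm HS}^2\le4\kappa M\ell$.

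For $t\le\ell/4$, let $\widehat\gamma(t)$ be the average of $\nabla Y(s)\nabla Y(s+t)$ over $\ell/2<s\le3\ell/4$. It is unbiased and has the form $\boldsymbol\xi^\top\mathbf A^\top\mathbf J\mathbf A\boldsymbol\xi$ with $\|\mathbf J\|_{\rm op}\le C/\ell$. By \eqref{quad}, $\|\widehat\gamma(t)-\gamma(t)\|_q\le Cq^4M\ell^{-1/2}$.

Define $\widetilde\gamma(t)$ in the same way, after replacing all innovations that precede the block by independent copies. Use fresh copies for each block. Then $\widetilde\gamma$ has the same conditional law as $\widehat\gamma$, and the $\widetilde\gamma$ of different blocks are conditionally independent. Include the copies in $\boldsymbol\xi$ and let $\widetilde{\mathbf A}$ be the corresponding matrix. For $h\ge2$, the coefficient of $\xi_j(s-h)$ in $\nabla Y(s)$ is $-v_j^{1/2}(1-a_j^2)a_j^{h-2}$. Thus
$$
\|\mathbf A-\widetilde{\mathbf A}\|_{\rm HS}^2\le2\kappa\sum_j\sum_{s>\ell/2}\sum_{h\ge s}(1-a_j^2)^2a_j^{2h-4}\le2\kappa\sum_j|a_j|^{\ell-4},
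$$
and by A$_3$ the last sum has expectation at most $CM/\ell$. The difference $\widehat\gamma(t)-\widetilde\gamma(t)$ is a centred quadratic form whose matrix has Hilbert--Schmidt norm at most $C\ell^{-1}M^{1/2}\|\mathbf A-\widetilde{\mathbf A}\|_{\rm HS}$. Hence, unconditionally, $\|\widehat\gamma(t)-\widetilde\gamma(t)\|_2\le CM\ell^{-3/2}$.

For $t\le\ell/4$, define $\widehat m(t)$ and $\widetilde m(t)$ by solving \eqref{rec} with $\widehat\gamma$ and $\widetilde\gamma$ respectively. For $t>\ell/4$ put $\widehat m(t):=0$ and $\widetilde m(t):=m(t)$, and note that $|m(t)|\le\kappa M\le C(t+1)^2M\ell^{-3/2}$. The two bounds above then hold for $\widehat m(t)$ and $\widetilde m(t)$, for all $t$, with an extra factor $(t+1)^2$. For $f=\sum_tf_tz^t$ put $\widehat\mu^{(b)}(f):=\sum_tf_t\widehat m(t)$ and $\widetilde\mu^{(b)}(f):=\sum_tf_t\widetilde m(t)$. The proposition follows from $|f_t|\le[f](1+\eps/2)^{-t}$. \hfill$\Box$

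\bigskip
\noi{\sc Proof of Proposition \ref{prop:low}.} Consider one series. Fix the scale $v_*\in[1/2,3/2]$ of one distinguished agent, and the coefficients $\x\in\mathcal X$ of the others. For $\|b\|_\x<c_0$ put
$$
\alpha_j:=v_*\sigma^2e(x_j)^\top\mathbf S^{-1}b,\qquad\varrho:=v_*\frac{M^2}n\mathbf S^{-1}b .
$$
These quantities are linear in $b$, are real for real $b$, and satisfy
\begin{equation}\label{dec}
v_*b=\sum_j\alpha_je(x_j)+\varrho,\qquad\frac{|\alpha|^2}{\sigma^2}+\frac n{M^2}|\varrho|^2=v_*^2\|b\|_\x^2 .
\end{equation}
Let $\Toep(b):=(b_{|s-t|})_{s,t\le n}$. For $w\in\R^{M-1}$ put
$$
\Gamma_w:=\Toep\Big(v_*e(0)+\sum_j\max(w_j,1/4)\,e(x_j)\Big),\qquad\mathbf E:=\Gamma_w^{-1/2}\Toep(\varrho)\,\Gamma_w^{-1/2}.
$$
Since $\Toep(e(x))\ge\mathbf I/4$, we have $\Gamma_w\ge M\mathbf I/16$. So $\|\mathbf E\|_{\rm HS}\le16(2n)^{1/2}|\varrho|/M\le34c_0$.

For real $b$, let $P_b$ be the law of $(w,Y)$, where $w\sim\mathcal N(\1+\alpha,\sigma^2\mathbf I)$ and, given $w$, $Y\sim\mathcal N(0,\Gamma_w+\Toep(\varrho))$. Take $b=e(x)-e(0)$ with $x\in I$. For small $c_0$ all $|\alpha_j|\le1/4$. On the event $w-\alpha\in[1/2,3/2]^{M-1}$, the conditional covariance of $Y$ is therefore $\Toep(v_*e(x)+\sum_j(w_j-\alpha_j)e(x_j))$, by \eqref{dec}. The complementary event has probability at most $2M(nM)^{-4}$. Thus the $Y$-marginal of $P_b$ is within this total variation distance of the true law of the series given $\x$, $v_*$ and the distinguished coefficient $x$.

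With $\zeta:=\Gamma_w^{-1/2}Y$ and $\mathbf F:=\mathbf I-(\mathbf I+\mathbf E)^{-1}$, the ratio $\Lambda(b):=\d P_b/\d P_0$ is given by
$$
\log\Lambda(b)=\frac{\alpha^\top(w-\1)}{\sigma^2}-\frac{\alpha^\top\alpha}{2\sigma^2}
+\frac12\big(\zeta^\top\mathbf F\zeta-\tr\mathbf F\big)+\frac12\tr\big(\mathbf F-\log(\mathbf I+\mathbf E)\big).
$$
This formula extends holomorphically to complex $b$. Under $P_0$, the vectors $(w-\1)/\sigma$ and $\zeta$ are independent and standard normal. Moreover $|\alpha|/\sigma\le2c_0$, $\|\mathbf F\|_{\rm HS}\le2\|\mathbf E\|_{\rm HS}$, and the last trace is $O(\|\mathbf E\|_{\rm HS}^2)$. For small $c_0$, the moment generating functions of Gaussian linear and quadratic forms give $\E_{P_0}|\Lambda(b)|^{\pm4}\le C$. So $\Lambda$ is a bounded holomorphic map of $\{\|b\|_\x<c_0\}$ into $L^4(P_0)$.

Since $\int_I\psi=0$, the functions $q_\pm:=\int_I\Lambda(e(x)-e(0))g_\pm(x)\d x/\int_Ig_0$ are probability densities with respect to $P_0$. By Jensen's inequality, $\|1/q_+\|_2\le C$. By (c),
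\begin{equation}\label{hell}
\E_{P_0}\big(q_+^{1/2}-q_-^{1/2}\big)^2\le\E_{P_0}\frac{(q_+-q_-)^2}{q_+}\le\|q_+-q_-\|_4^2\,\|1/q_+\|_2=o\Big(\frac1{NM^2}\Big).
\end{equation}

Now pass from $g_-$ to $g_+$ in $M$ steps, as in Lindeberg's method. At step $j$, change the density of $a_{1j},\dots,a_{Nj}$. Reveal all other autoregressive coefficients, the scales $v_{1j},\dots,v_{Nj}$, the indicators $\1(a_{ij}\in I)$, and those $a_{ij}$ that lie outside $I$. The revealed variables have the same law before and after the step. Given them, the series are independent, and those with $a_{ij}\notin I$ do not change in law. Squared Hellinger distance is subadditive over products and does not increase under marginalization. By (a) and \eqref{hell}, the step therefore changes the law of the panel in total variation by at most
$$
N\P(\x\notin\mathcal X)+4NM(nM)^{-4}+o(1/M)=o(1/M).
$$
Summing over $j$ proves the first assertion. The second is Le Cam's two-point bound, because the two d.f.s are at distance $2\sup_x|\int_{-1}^x\psi|$. \hfill$\Box$

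\bigskip
The last lemma uses the sharp Remez inequality \cite[Theorem 1.2]{TiY}. It states that if a polynomial of degree $m$ is bounded by $1$ on the unit circle outside a set of measure $s\in(0,2\pi)$, then it is bounded on the whole circle by $T_m(\sec(s/4))$, where $T_m$ is the Chebyshev polynomial. Note that $T_m(\sec x)\le\exp(mx\sec x)$ for $0\le x<\pi/2$.

\begin{lemma}\label{lem:remez}
Fix $\gamma>0$ and a compact interval $J'$ in the interior of a bounded interval $J$. Let $q\to\infty$, $q/k\to0$ and $M/k\to\infty$. Let $y_1,\dots,y_{M-1}$ be independent with densities at least $\gamma$ on $J$. Then, with probability at least $1-Ck\exp\{-2(1-3\eps)\gamma Mq/k\}$, the following holds for every $y_*\in J'$ and every $F$ holomorphic in $|\Im w|<1$ and real on $\R$. If $|F(w)|\le|F(y_*)|e^{k|\Im w|}$ throughout this strip, then
$$
|F(y_j)|\ge e^{-q}|F(y_*)|\quad\text{for some $j$ with }|y_j-y_*|\le Cq/k .
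$$
The constant $C$ depends only on $\eps$ and $J$.
\end{lemma}

\noi{\sc Proof.} We may assume $F(y_*)\ne0$, since the case $F\equiv0$ follows from the case $F\equiv1$. Put $H(z):=F(y_*+z/k)/F(y_*)$, so that $H(0)=1$ and $|H(z)|\le e^{|\Im z|}$ for $|\Im z|<k$. Let $\eta:=\eps/2$, $\Theta:=10/\eps$ and
$$
\mathcal E:=\{x\in[-\Theta q,\Theta q]:|H(x)|>e^{-q}\}.
$$
We first show that the Lebesgue measure of $\mathcal E$ satisfies $|\mathcal E|\ge2(1-\eps)q$. We may assume $|\mathcal E|\le2q$.

Let $H_1(z):=H(z)e^{-\eta^2z^2/(9q)}$. On $[-\Theta q,\Theta q]$, the periodization $\sum_{m\in\Z}H_1(x+2\Theta qm)$ differs from $H_1$ by $O(e^{-2q})$. Moving the contour to $|\Im z|=3q/\eta$ shows that its Fourier coefficient at the frequency $\lambda\in(\pi/(\Theta q))\Z$ is at most $C\exp\{q-3q(|\lambda|-1)/\eta\}$ in modulus. So the frequencies $|\lambda|>1+\eta$ contribute $O(e^{-2q})$ in total. The remaining trigonometric polynomial has modulus at least $1/2$ at $0$, and at most $2e^{-q}$ on $[-\Theta q,\Theta q]\setminus\mathcal E$. Up to a unimodular factor, it is a polynomial of degree at most $2(1+\eta)\Theta q/\pi$ in $e^{\ii\pi x/(\Theta q)}$. The Remez inequality with $s=\pi|\mathcal E|/(\Theta q)\le2\pi/\Theta$ gives
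$$
q-\log4\le\tfrac12(1+\eta)\sec\big(\pi/(2\Theta)\big)\,|\mathcal E|\le\tfrac12(1+\eps)|\mathcal E|,
$$
which proves the claim.

The function $H^2-e^{-2q}$ is at least $1/2$ at $0$, and its modulus is at most $2e^{4\Theta q}$ in $|z|\le2\Theta q$. By Jensen's formula it has at most $Cq$ zeros in $|z|\le\Theta q$. Hence $\mathcal E$ has at most $Cq$ components.

Partition $\R$ into cells of length $c/k$, with $c$ small. The set $y_*+\mathcal E/k\subset J$ then contains cells of total length at least $2(1-2\eps)q/k$, all lying among $Cq$ consecutive cells. There are at most $Ck2^{Cq}$ unions of cells in $J$ with these two properties. Each of them misses all the $y_j$ with probability at most $\exp\{-2(1-2\eps)\gamma(M-1)q/k\}$. Since $q=o(Mq/k)$, the union bound completes the proof. \hfill$\Box$

\end{document}
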